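# Statistical Significance of a Community in Simple Graphs with Arbitrary Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liang, Chen, Zhao and Liu bounded the $p$-value of a single community under the configuration model, whose random graphs may have loops and multiple edges. Their bound can be exponentially too large, and it can fail when the reference graphs must be simple. We sharpen the bound and extend it to uniformly random simple graphs with arbitrary degrees. The extension uses an explicit correction, which is asymptotically optimal in the worst case and vanishes for regular graphs. In particular, for regular graphs of every size and degree, the simple-graph $p$-value is at most twice the exact configuration $p$-value. We also prove a binomial bound and a conditional Poisson bound for every degree sequence. All the bounds are non-asymptotic.

## 1 Introduction

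A group of nodes may have many internal edges merely because its members have large degrees. A candidate community is therefore compared with random graphs that have the observed degrees. Its $p$-value is the probability that the same nodes span at least as many edges in such a graph.

Suppose the network has $m$ edges, and the community has total degree $D$ and $k$ internal edges. The main result of He et al. [1] bounds the $p$-value under the configuration model by

$$B_{D,m}(k)=\binom{D}{2k}\binom{m}{k}\Big/\binom{2m}{2k}. \tag{1}$$

This leaves two issues. First, (1) may exceed the true value by an exponential factor. Second, a simple network should be compared with simple graphs, and for these (1) is false: it can tend to $0$ while the $p$-value equals $1$. Section 4 gives examples of both. The exact configuration law is known [5, 6], so the second issue is the harder one.

Our contributions are the following.

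- For simple graphs with arbitrary degrees, we bound the $p$-value by the minimum of (1), twice the exact configuration tail, and a closed form close to that tail, all at explicitly corrected parameters (Theorem 1). Regular graphs need no correction, however dense they are.
- We give a binomial bound that depends only on $D$ and on the community's share of the high-degree nodes. For regular graphs, we also bound the $p$-value by twice the Erdős–Rényi $p$-value (Theorem 2).
- We give an analytical test that is valid for every degree sequence and is centered at the exact conditional mean (Theorem 3).

Section 2 reviews earlier work, Section 3 proves the bounds, Section 4 examines their tightness, and Section 5 concludes.

## 2 Related Work

### 2.1 Analytical methods for a single community

OSLOM [2] and ESSC [3] assess a community through its individual nodes, whereas (1) assesses the whole set. An exact $p$-value under the Erdős–Rényi model appears in [4]. The exact law of the internal edge count under the configuration model is Levene's distribution [5], derived for networks by Radicchi et al. [6]. These works do not bound the $p$-value for simple graphs with given degrees.

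### 2.2 Bounds for simple graphs

*Indirect methods* transfer a bound from another model. Dividing by the probability that the configuration model is simple costs a factor of about $e^{(d^2-1)/4}$ for $d$-regular graphs with $d$ fixed [7]. Transfer from independent-edge models [8, 9] costs a factor at least exponential in the number $n$ of nodes. Sandwich couplings [10] are asymptotic and carry an additive failure probability.

*Direct methods* use edge switchings, and two results are closest to ours.

- Larkin, McKay and Tian [13, Theorem 4.3], improving on [11, 12], bound the probability of a given subgraph. Summing over all $k$-edge subgraphs of the community, with each correction term at its maximum, gives (1) with $m$ replaced by about $m-J$. Here $J$ is the sum of the $\Delta_S$ largest degrees, and $\Delta_S$ is the largest degree in the community. For $d$-regular graphs $J=d^2$, so this bound is void when $d\ge n/2$.
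- Cook, Goldstein and Johnson [14, Theorem 5.3] prove a Poisson-type Chernoff bound for regular graphs. The mean in their bound is inflated by the factor $(1-\frac{d+1}{n-1})^{-1}$.

The correction to $m$ in Theorem 1(ii) is always smaller than $J$ and is zero for regular graphs. For sparse graphs with very unequal degrees it can have the same order as $J$. The main gain there is the comparison with the exact tail. Theorem 2(b) removes the inflation in [14] for the edges inside a set.

### 2.3 Origins of the techniques

Reshuffling the neighbors of two nodes is the *trade* of the Curveball sampler [15, 16]. Cook [17] used related exchangeable pairs to prove concentration in regular digraphs. Lemma 2 is a test-function argument from Stein's method for birth–death laws [18]. One-sided inequalities of the kind it assumes are studied in [19, 20], and constant-factor tail comparisons are familiar from Bentkus [21]. Our new step is to show that trades give such one-sided inequalities with no codegree estimates.

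## 3 Methods

### 3.1 Problem statement

The observed graph has node set $V$, with $n$ nodes, $m$ edges and degrees $d_v\ge1$. The largest and smallest degrees are $\Delta$ and $\delta$. Write $\operatorname{vol}(W)=\sum_{v\in W}d_v$.

Fix a set $S\subsetneq V$ that spans $k\ge1$ edges. Put $T=V\setminus S$, $D=\operatorname{vol}(S)$ and $\Delta_S=\max_{a\in S}d_a$. In a random graph with the same degrees, let $X$ be the number of edges inside $S$. There are then $c=D-2X$ edges between $S$ and $T$, and $m-D+X$ edges inside $T$.

The $p$-value is $P(X\ge k)$, taken under one of two null models.

- The *configuration model* pairs the $2m$ labelled half-edges uniformly.
- The *simple model* is uniform over the simple graphs on $V$ with the given degrees.

In [1], (1) is also asserted for the uniform law on distinct multigraphs. That version does not hold. If $S$ is one of two nodes of degree 2, that law gives $P(X\ge1)=1/2$, whereas $B_{2,2}(1)=1/3$.

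### 3.2 The configuration model

For integers $2\le D\le2m$, let $Z_{D,m}$ denote $X$ under the configuration model. We may fix $m$ pairs and place the $D$ half-edges of $S$ uniformly among their $2m$ positions. This gives the known law

$$q(j)=\frac{m!\;2^{D-2j}}{j!\,(D-2j)!\,(m-D+j)!}\Big/\binom{2m}{D},\qquad \max(0,D-m)\le j\le D/2 .$$

Define

$$f(j)=4j(m-D+j),\qquad b(j)=(D-2j)(D-2j-1),\qquad \mu=\frac{D(D-1)}{4m-2}. \tag{2}$$

Direct calculation shows that $b(j)q(j)=f(j+1)q(j+1)$ and $f(j)-b(j)=(4m-2)(j-\mu)$ for all integers $j$. In particular, $\mu$ is the mean. We write

$$Q_{D,m}(k)=P(Z_{D,m}\ge k),\qquad U_{D,m}(k)=\frac{f(k)\,q(k)}{f(k)-b(k)}\quad(k>\mu),$$

and set $U_{D,m}(k)=1$ for $k\le\mu$.

**Lemma 1.** *$Z_{D,m}$ is distributed as a sum of independent Bernoulli variables.*

*Proof.* It suffices to show that the generating function has only real zeros. Since $Z_{D,m}$ has the law of $D-m+Z_{2m-D,m}$, we may assume $D\le m$.

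The Hermite polynomial $D!\sum_j(-1)^j(2x)^{D-2j}/(j!(D-2j)!)$ has only real zeros. Hence so does $\sum_j4^{-j}z^{m-D+j}/(j!(D-2j)!)$. Now apply Laguerre's theorem (see [22]): if $\sum_i a_iz^i$ has only real zeros, then so does $\sum_i a_iz^i/i!$. ∎

### 3.3 From a balance inequality to a tail bound

For bounded random variables $Y$ and $Y'$, write $Y\preceq Y'$ if

$$E[Y\,h(X-1)]\le E[Y'\,h(X)]\quad\text{for every nondecreasing }h:\mathbb Z\to[0,\infty).$$

Such relations can be added, and multiplied by nonnegative constants. They are preserved when $Y$ is decreased or $Y'$ is increased. Also, $Y\preceq Y$ whenever $Y\ge0$.

We use a theorem of Jogdeo and Samuels [23]: *a sum of independent Bernoulli variables with integer mean $k$ is at least $k$ with probability at least $1/2$.* The Poisson case follows by taking limits.

**Lemma 2.** *Let $Z$ be a Poisson variable or a finite sum of independent Bernoulli variables. Let it have mass function $q$, mean $\mu$ and support $\{j_0,\dots,j_1\}$, where $j_1\le\infty$. Let $f,b:\mathbb Z\to\mathbb R$ satisfy:*

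1. *$f(j)-b(j)=\kappa(j-\mu)$ for a constant $\kappa>0$;*
2. *$b(j)q(j)=f(j+1)q(j+1)$ for all $j$;*
3. *on the support, $f$ is nondecreasing, $b$ is nonincreasing, and $b(j)>0$ for $j<j_1$.*

*Let $X$ be a bounded integer variable with $f(X)\preceq b(X)$, and let $k\le j_1$ be an integer. Then $P(X\ge k)\le2P(Z\ge k)$. If $k>\mu$, then also*

$$P(X\ge k)\le U:=\frac{f(k)q(k)}{\kappa(k-\mu)}\le\Big(1+\frac{b(k)}{\kappa(k-\mu)^2}\Big)P(Z\ge k). \tag{3}$$

*Proof.* Put $Q=P(Z\ge k)$. For $\theta>0$, let $Z_\theta$ have masses proportional to $\theta^jq(j)$. This variable is again Poisson or a Bernoulli sum, and its mean takes every value in $(j_0,j_1)$. It is stochastically increasing in $\theta$, also after conditioning on an interval.

Suppose $k\le\mu$. Either $k\le j_0$, or some $Z_\theta$ with $\theta\le1$ has mean $k$. In both cases $Q\ge1/2$, which proves the claim.

Now suppose $k>\mu$. Put $e_+=E[Z-k\mid Z\ge k]$ and $e_-=E[k-Z\mid Z<k]$. By conditions 1 and 2,

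$$f(k)q(k)=\sum_{j\ge k}(f(j)-b(j))q(j)=\kappa Q\,(k-\mu+e_+).$$

Thus $U=Q\,(1+e_+/(k-\mu))\ge Q$.

Define $h(j)=0$ for $j<j_0$, $h(j)=P(Z\le j)/(b(j)q(j))$ for $j_0\le j<k$, and $h(j)=h(k-1)$ for $j\ge k$. Condition 2 gives $f(j_0)=0$ and

$$h(j)=\frac{1+f(j)h(j-1)}{b(j)}\qquad(j_0\le j<k).$$

By condition 3 and induction, $h$ is nondecreasing.

The quantity $f(j)h(j-1)-b(j)h(j)$ equals $0$ for $j<j_0$ and $-1$ for $j_0\le j<k$. For $j\ge k$ it is at least $\kappa(k-\mu)h(k-1)=(1-Q)/U$. Its expectation at $j=X$ is nonpositive, so $P(X\ge k)(1-Q)/U\le P(X<k)$. Therefore

$$P(X\ge k)\le\frac{U}{U+1-Q}=Q\,\frac{k-\mu+e_+}{k-\mu+Qe_+}. \tag{4}$$

The right side is at most $U$. It is at most $2Q$ provided $(1-2Q)e_+\le k-\mu$. Since $k-\mu=(1-Q)e_--Qe_+$, this condition is equivalent to $e_+\le e_-$.

If $k=j_1$, then $e_+=0$ and the condition holds. Otherwise choose $\theta>1$ such that $Z_\theta$ has mean $k$. The corresponding quantities for $Z_\theta$ satisfy $Q^\theta e_+^\theta=(1-Q^\theta)e_-^\theta$ and $Q^\theta\ge1/2$. Hence $e_+\le e_+^\theta\le e_-^\theta\le e_-$.

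Finally, $q(j+1)\le\tau q(j)$ for $j\ge k$, where $\tau=b(k)/f(k)<1$. So $e_+\le\tau/(1-\tau)=b(k)/(\kappa(k-\mu))$, which gives the last inequality in (3). ∎

Lemma 2 applies to the following laws:

- $Z_{D,m}$, with the functions in (2);
- $\operatorname{Bin}(N,\rho)$ for $0<\rho<1$, with $f(j)=(1-\rho)j$ and $b(j)=\rho(N-j)$;
- $\operatorname{Poi}(\lambda)$ for $\lambda>0$, with $f(j)=j$ and $b(j)=\lambda$.

### 3.4 Trading neighbors between two nodes

We now work in the simple model, with adjacency matrix $A$. Fix $a\in S$ and $x\in T$. Let $\mathcal F_{ax}$ record the edges that avoid $a$ and $x$, the value $A_{ax}$, and the sums $A_{aw}+A_{xw}$ for $w\notin\{a,x\}$.

Among the nodes other than $a$ and $x$, let $R_a$ contain those adjacent to $a$ but not to $x$. Define $R_x$ in the opposite way. Then $\mathcal F_{ax}$ determines $R=R_a\cup R_x$ and the sizes $r_a=|R_a|$ and $r_x=|R_x|$, and $r_a-r_x=d_a-d_x$.

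Every split of $R$ with these sizes gives a simple graph with the required degrees. So, given $\mathcal F_{ax}$, the set $R_a$ is a uniform $r_a$-subset of $R$, and

$$X=X_0+|R_a\cap S|,$$

where $X_0$ is determined by $\mathcal F_{ax}$.

For $W\in\{S,T\}$, put $u_W=|R_a\cap W|$ and $v_W=|R_x\cap W|$. Let $g_W$ be the number of common neighbors of $a$ and $x$ in $W$. It is determined by $\mathcal F_{ax}$.

**Lemma 3.** *The following hold conditionally on $\mathcal F_{ax}$.*

*(a) $E[u_Sv_T\,h(X-1)]=E[u_Tv_S\,h(X)]$ for every function $h$.*

*(b) $r_xu_S\preceq r_av_S$ and $r_av_T\preceq r_xu_T$.*

*(c) If $d_a\le d_x$, $w\notin\{a,x\}$, and $h\ge0$ is nondecreasing, then $E[A_{aw}\,h(X-\mathbf 1_{w\in S})]\le E[A_{xw}\,h(X)]$.*

*Proof.* (a) Consider a split with one marked node in $R_a\cap S$ and one in $R_x\cap T$. Exchanging the marked nodes lowers $X$ by one. This is a bijection onto the splits with one marked node in $R_x\cap S$ and one in $R_a\cap T$.

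(b) If $r_ar_x=0$, all terms vanish. Otherwise fix $w\in R$. Let $Y_r$ be $X_0$ plus the number of nodes of $S$ in a uniform $r$-subset of $R\setminus\{w\}$. Using nested subsets, we may assume $Y_{r_a}-1\le Y_{r_a-1}\le Y_{r_a}$.

The event $w\in R_a$ has probability $r_a/|R|$. Given this event, $X-\mathbf 1_{w\in S}$ has the law of $Y_{r_a-1}$. Given $w\in R_x$, $X$ has the law of $Y_{r_a}$. Hence

$$r_xE[\mathbf 1_{w\in R_a}h(X-\mathbf 1_{w\in S})]\le r_aE[\mathbf 1_{w\in R_x}h(X)], \tag{5}$$

and, for $w\in T$,

$$r_aE[\mathbf 1_{w\in R_x}h(X-1)]\le r_xE[\mathbf 1_{w\in R_a}h(X)].$$

Sum the first inequality over $R\cap S$ and the second over $R\cap T$.

(c) If $w\notin R$, then $A_{aw}=A_{xw}$ and the claim is clear. If $w\in R$ and $r_a=0$, the left side is zero. Otherwise use (5) and $r_a\le r_x$. ∎

### 3.5 The $p$-value based on the configuration tail

Let $H$ consist of the $\Delta_S-1$ nodes of largest degree in $T$, or of all of $T$ if it has fewer nodes. Put $T_{<d}=\{x\in T:d_x<d\}$. Our two corrections are

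$$L=\max_{a\in S}\Big[\sum_{x\in H}(d_x-d_a)_++\min\{\operatorname{vol}(H),\operatorname{vol}(T_{<d_a})\}\Big],\qquad \ell=(\Delta-1)(\Delta-\delta).$$

Both vanish for regular graphs, and the second suits nearly regular graphs. The first satisfies $\lceil L/2\rceil\le\operatorname{vol}(H)<J$. It also satisfies

$$\operatorname{vol}(T)-L\ \ge\ \min_{a\in S}\,d_a\,|T\setminus T_{<d_a}|,$$

so it can remain useful when $J\ge m$.

**Theorem 1.** *Consider any one of the following cases:*

*(i) the configuration model, with $(D',m')=(D,m)$;*

*(ii) the simple model, with $(D',m')=(D,\,m-\lceil L/2\rceil)$, provided $2m'\ge D$;*

*(iii) the simple model, with $(D',m')=(D+\ell,\,m+\ell)$.*

*Then*

$$P(X\ge k)\le\min\{B_{D',m'}(k),\ 2Q_{D',m'}(k),\ U_{D',m'}(k)\}. \tag{6}$$

*If $k>\mu':=D'(D'-1)/(4m'-2)$, then $U_{D',m'}(k)\le\big(1+\mu'/(k-\mu')^2\big)Q_{D',m'}(k)$.*

*In particular, (6) holds with $(D',m')=(D,m)$ for regular simple graphs of every size and degree.*

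Since $L\le\operatorname{vol}(T)$, the proviso in (ii) can fail only through rounding.

*Proof.* Let $f$ and $b$ be given by (2) with parameters $(D',m')$. We first show that

$$f(X)\preceq b(X). \tag{7}$$

In case (i) this follows from $b(j)q(j)=f(j+1)q(j+1)$. Steps 1–4 treat the simple model.

*Step 1: one pair of nodes.* Let $i_w$ and $o_w$ count the neighbors of $w$ on its own side and on the other side of the partition $(S,T)$. For $a\in S$ and $x\in T$,

$$\begin{aligned}
i_ai_x&=u_Sv_T+g_Tu_S+g_Sv_T+g_Sg_T,\\
(o_a-A_{ax})(o_x-A_{ax})&=u_Tv_S+g_Tv_S+g_Su_T+g_Sg_T.
\end{aligned}$$

We compare the two lines term by term, conditionally on $\mathcal F_{ax}$. Lemma 3(a) handles the first terms, and the last terms coincide. For the middle terms, put $\eta=|d_a-d_x|$.

- Suppose $d_a\le d_x$. Lemma 3(b) gives $u_S\preceq v_S$. Since $v_T\le r_x$, it also gives $v_T-\eta\le(r_a/r_x)v_T\preceq u_T$. If $r_x=0$, then $R$ is empty, $\eta=0$, and both relations are trivial.
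- Suppose $d_a>d_x$. In the same way, $v_T\preceq u_T$ and $u_S-\eta\preceq v_S$. We also have $u_S-i_a\le0\preceq v_S$.

Consequently

$$i_ai_x-\varepsilon_{ax}\preceq(o_a-A_{ax})(o_x-A_{ax}). \tag{8}$$

Here $\varepsilon_{ax}=\eta g_S$ if $d_a\le d_x$. If $d_a>d_x$, we may take either $\varepsilon_{ax}=\eta g_T$ or $\varepsilon_{ax}=i_ag_T$. By averaging, (8) also holds unconditionally.

*Step 2: summation.* We have $\sum_{a,x}i_ai_x=4X(m-D+X)$ and

$$\sum_{a,x}(o_a-A_{ax})(o_x-A_{ax})=c^2-\sum_{a,x}A_{ax}(o_a+o_x-1)\le c(c-1).$$

Hence

$$4X(m-D+X)-\sum_{a,x}\varepsilon_{ax}\preceq c(c-1). \tag{9}$$

*Step 3: case (ii).* Take $\varepsilon_{ax}=i_ag_T$ when $d_a>d_x$, and fix $a$. Each neighbor of $a$ in $S$ has at most $\Delta_S-1$ neighbors in $T$. Therefore

$$\sum_{x:\,d_x\ge d_a}\varepsilon_{ax}=\sum_{w\in S}A_{aw}\sum_{x\in T}A_{wx}(d_x-d_a)_+\le i_a\sum_{x\in H}(d_x-d_a)_+ .$$

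The sum of $g_T$ over $x\in T_{<d_a}$ is at most $\operatorname{vol}(T_{<d_a})$. It is also at most $\sum_{y\in T}A_{ay}d_y$, which is at most $\operatorname{vol}(H)$ when $i_a\ge1$. Thus $\sum_x\varepsilon_{ax}\le i_aL$, and $\sum_{a,x}\varepsilon_{ax}\le2XL$. Now (9) gives (7).

*Step 4: case (iii).* Take $\varepsilon_{ax}=\eta g_T$ when $d_a>d_x$. Then

$$\sum_{a,x}\varepsilon_{ax}\le(\Delta-\delta)\sum_{w\in V}i_wo_w\le\ell\sum_{w\in V}o_w=2\ell c.$$

Add the relation $2\ell c\preceq2\ell c$ to (9). Since $c(c-1)+2\ell c\le(c+\ell)(c+\ell-1)=b(X)$ and $m'-D'=m-D$, we obtain (7).

*Step 5: the three bounds.* Lemmas 1 and 2 give the bounds $2Q$ and $U$. The estimate of $U/Q$ follows from (3), because $b(k)\le D'(D'-1)=\kappa\mu'$.

For the bound $B$, fix $0\le r<k$. Take $h(j)=\binom jr$ for $j\ge0$, and $h(j)=0$ otherwise. For $j\ge0$,

$$f(j)h(j-1)-b(j)h(j)=(4m'-4r-2)(r+1)\binom j{r+1}-b(r)\binom jr .$$

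So (7) yields

$$E\binom X{r+1}\le\frac{b(r)}{(4m'-4r-2)(r+1)}\,E\binom Xr=\frac{B_{D',m'}(r+1)}{B_{D',m'}(r)}\,E\binom Xr .$$

By induction, $P(X\ge k)\le E\binom Xk\le B_{D',m'}(k)$. ∎

### 3.6 The $p$-value based on a binomial tail

When the degrees vary widely, both $L$ and $\ell$ may be large. The next bound uses instead the largest share that $S$ takes of the nodes above a degree threshold:

$$\varphi=\max_{1\le t\le\Delta}\frac{|\{v\in S:d_v\ge t\}|}{|\{v\in V:d_v\ge t\}|}.$$

**Theorem 2.** *In the simple model,*

$$P(X\ge k)\le\min\Big\{\binom Nk\rho^k,\ 2P(\operatorname{Bin}(N,\rho)\ge k)\Big\}$$

*holds in each of the following cases:*

*(a) the degrees are arbitrary, $N=\lceil D/2\rceil$ and $\rho=\varphi$;*

*(b) all degrees equal $d$, $N=\binom{|S|}2$ and $\rho=d/(n-1)$.*

*Proof.* We may assume $\rho<1$. It suffices to prove

$$(1-\rho)X\preceq\rho(N-X). \tag{10}$$

Indeed, Lemma 2 then gives the second bound. Taking $h(j)=\binom jr$ gives $(r+1)E\binom X{r+1}\le\rho(N-r)E\binom Xr$, and hence the first.

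(a) Fix $h$. Put $y_a=E[i_ah(X-1)]$ for $a\in S$ and $z_x=E[o_xh(X)]$ for $x\in T$. Summing Lemma 3(c) over $w\in S\setminus\{a\}$ shows that $y_a\le z_x$ whenever $d_a\le d_x$.

Let $\sigma\ge0$. If some $y_a$ exceeds $\sigma$, let $t$ be the least degree of such a node $a$. Every $x\in T$ with $d_x\ge t$ then has $z_x>\sigma$. By the definition of $\varphi$,

$$(1-\varphi)\,|\{a:y_a>\sigma\}|\le\varphi\,|\{x:z_x>\sigma\}|.$$

This also holds when no $y_a$ exceeds $\sigma$. Integrating over $\sigma$ gives $2(1-\varphi)X\preceq\varphi(D-2X)$, which implies (10).

(b) Put $s=|S|$. Lemma 3(b) gives $\sum_{a,x}u_S\preceq\sum_{a,x}v_S$. Moreover,

$$\sum_{a,x}(u_S-v_S)=\sum_{a,x}(i_a-o_x+A_{ax})=2X(n-s)-(s-1)c=2(n-1)X-2dN.$$

The sum $\sum_{a,x}v_S$ counts triples $(a,w,x)$ in which $a$ and $w$ are distinct nonadjacent nodes of $S$, and $x\in T$ is adjacent to $w$. Hence $Y=2d(N-X)-\sum_{a,x}v_S\ge0$. Adding $Y\preceq Y$ gives $2(n-1-d)X\preceq2d(N-X)$, which is (10). ∎

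If $S$ takes the same fraction of every degree class, then $\varphi=D/(2m)$. Up to rounding, the binomial in (a) then has the usual configuration mean $D^2/(4m)$, however large the hubs are.

### 3.7 The $p$-value given the joint degree matrix

Let $\mathcal M$ record the number of edges between each pair of degree classes, including the edges within each class. Let $\rho(i,j)$ be the fraction of node pairs with degrees $i$ and $j$ that are adjacent. It is determined by $\mathcal M$. By symmetry within degree classes,

$$\lambda:=\sum_{\{a,a'\}\subseteq S}\rho(d_a,d_{a'})=E[X\mid\mathcal M].$$

So the exact conditional mean can be computed from the observed graph.

**Theorem 3.** *In the simple model with any degrees, for every integer $k\ge0$,*

$$P(X\ge k\mid\mathcal M)\le F(\lambda,k):=2P(\operatorname{Poi}(\lambda)\ge k).$$

*Consequently $P(F(\lambda,X)\le\alpha)\le\alpha$ for every level $\alpha\in(0,1)$.*

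*Proof.* Condition on $\mathcal M$. If $\lambda=0$ then $X=0$, so assume $\lambda>0$. Fix a nondecreasing $h\ge0$. For distinct nodes $y$ and $z$, put

$$\psi(y,z)=E[A_{yz}\,h(X-\mathbf 1_{y,z\in S})\mid\mathcal M].$$

If $a\in S$ and $x\in T$ have equal degrees, then $\mathcal F_{ax}$ determines $\mathcal M$. Lemma 3(c) therefore gives $\psi(a,w)\le\psi(x,w)$ for $w\notin\{a,x\}$.

Fix distinct $a,a'\in S$, and let $\{y,z\}$ be any pair with the same two degrees. Replace its endpoints in $T$, one at a time, by nodes of $\{a,a'\}$ of the same degree, keeping the two endpoints distinct. This is possible because both $a$ and $a'$ are available when the two degrees coincide.

Each replacement does not increase $\psi$. The final pair lies in $S$, and by symmetry its value is $\psi(a,a')$. Thus

$$E[A_{aa'}h(X-1)\mid\mathcal M]\le\psi(y,z)\le E[A_{yz}h(X)\mid\mathcal M].$$

The average of the right side over all such pairs is $\rho(d_a,d_{a'})E[h(X)\mid\mathcal M]$. Summing over $\{a,a'\}$ gives $X\preceq\lambda$ conditionally, and Lemma 2 applies.

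The last assertion holds because $F(\lambda,X)$ is at least the exact conditional $p$-value. ∎

As in [1], these results concern a fixed set $S$. If $S$ is found by searching the observed graph, a union bound shows that the threshold $\alpha/\big(n\binom n{|S|}\big)$ keeps the overall level at most $\alpha$.

## 4 Tightness and Examples

### 4.1 Comparison with the earlier bound

The first two rows below are the worked examples of [1].

| Setting | $(m,D,k)$ | $B$ | $U$ | Exact |
|---|---|---|---|---|
| Configuration model | $(14,14,6)$ | 0.00898 | 0.00850 | 0.00847 |
| Configuration model | $(14,17,6)$ | 0.611 | 0.347 | 0.297 |
| Simple, 2-regular, six nodes | $(6,6,2)$ | 0.455 | 0.445 | 0.271 |

The gap can grow exponentially. Let $D=m=3k$. Then $B=\binom{3k}k^2/\binom{6k}{2k}\ge1/(2k+1)$, because the numerator is the largest term in Vandermonde's sum for the denominator. In contrast,

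$$U\le\tfrac43\,q(k)\le\tfrac43(6k+1)(27/32)^k .$$

This bound holds under the configuration model. It also holds for half of the nodes of a regular simple graph with $3k$ edges.

### 4.2 The corrections are necessary

Take a clique on $S\cup C$, where $|S|=s\ge2$ and $|C|=t\ge1$. Add $r\ge1$ further nodes, each adjacent exactly to the nodes of $C$. No other simple graph has these degrees, so the $p$-value at $k=\binom s2$ is $1$. Here

$$m=\binom{s+t}2+tr,\qquad L=2tr,\qquad\varphi=\frac s{s+t}.$$

As $r\to\infty$ with $s$ and $t$ fixed, (1) tends to $0$. So does the bound in Theorem 1(ii) if $L$ is replaced by $(1-\epsilon)L$, for any fixed $\epsilon>0$. The coefficient of $L$ is therefore optimal.

Similarly, $\varphi D/2\le s^2/2$ while $X=\binom s2$. Letting $s\to\infty$ shows that $\varphi$ in Theorem 2(a) cannot be replaced by $(1-\epsilon)\varphi$.

In a complete graph $X=\lambda$, and $P(\operatorname{Poi}(\lambda)\ge\lambda)\to1/2$ as $\lambda\to\infty$. So the factor 2 in Theorem 3 is optimal. The factor 2 in Theorem 1 cannot be lowered to 1, since two nodes of $K_4$ have $p$-value $1>Q_{6,6}(1)$.

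### 4.3 A lower bound

A routine switching count gives a lower bound of the same form as Theorem 1(iii).

**Proposition 4.** *In the simple model, if $D-2k\ge2\Delta^2$, then*

$$Q_{D-2\Delta^2,\,m-2\Delta^2}(k)\le P(X\ge k)\le2Q_{D+\ell,\,m+\ell}(k).$$

*Proof.* The upper bound is Theorem 1(iii). For the lower bound, let $q$, $f$ and $b$ correspond to the parameters on the left.

The sum $\sum_{a,x}u_Tv_S$ counts ordered pairs of crossing edges $(ay,wx)$ with $a,w\in S$, where $w$ is neither equal nor adjacent to $a$, and $x$ is neither equal nor adjacent to $y$. Each first edge excludes at most $2\Delta^2$ second edges. So the sum is at least $c(c-2\Delta^2)$, which is at least $b(X)$ when $c\ge2\Delta^2$. Also, $\sum_{a,x}u_Sv_T\le\sum_{a,x}i_ai_x=f(X)$.

Apply Lemma 3(a) with $h$ the indicator of a point $j$ in the support of $q$. This gives

$$f(j+1)P(X=j+1)\ge b(j)P(X=j).$$

Hence $P(X=j)/q(j)$ is nondecreasing on that support. Moreover, $X$ is never below its left endpoint $\max(0,D-m)$. So $X$ stochastically dominates the law $q$. ∎

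## 5 Conclusion

We sharpened the bound of He et al. and extended it to simple graphs with arbitrary degrees. For regular graphs, passing from the configuration model to simple graphs increases the $p$-value by a factor of at most 2, at every density and every significance level. For general degrees, we obtained explicit corrections, a binomial bound and a conditional Poisson test. We have not determined the best constant in Theorem 1, and finding a sharp bound for the uniform law on distinct multigraphs remains open.
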